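# A Gap between n-Term Approximation and Non-Linear Widths for Sobolev Classes of Mixed Smoothness with p = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximation in $L_q$ of the periodic Sobolev class $W_1^\alpha$ of functions with an integrable mixed derivative of order $\alpha$. Let $r$ be the least coordinate of $\alpha$ and $\nu+1$ its multiplicity, and assume that $1<q<\infty$ and $r>\max\{1/2,1-1/q\}$. The best $n$-term approximation by the de la Vallée Poussin dictionary has order $n^{-r}(\log n)^{\nu r+\nu/2}$. No unconditional basis of $L_q$ gives a better order, and wavelets attain this one. For $\nu\ge1$, the continuous non-linear $n$-widths have order $n^{-r}(\log n)^{\nu r+1/2}$. Hence the coincidence of $n$-term approximation and non-linear widths, found by Dinh Dung for $1<p<\infty$, fails at $p=1$ when $\nu\ge2$, and no unconditional basis restores it.

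## 1. INTRODUCTION

Given a family $\Phi$ in a real normed space $X$, let $\mathbf M_n(\Phi)$ be the set of linear combinations of at most $n$ of its elements. For $f\in X$ and $W\subset X$, put
$$\sigma_n(f,\Phi,X):=\inf_{\varphi\in\mathbf M_n(\Phi)}\|f-\varphi\|,\qquad \sigma_n(W,\Phi,X):=\sup_{f\in W}\sigma_n(f,\Phi,X).$$

Dinh Dung [3] compared this quantity with six non-linear widths. Each has the form $\inf_S\sup_{f\in W}\|f-S(f)\|$, with the following algorithms $S$.

- For the Alexandroff width $a_n$, $S$ is a continuous mapping into a complex of dimension at most $n$.
- For $\delta_n$ and $\beta_n$, $S=R\circ G$ with continuous $G$ and $R$. The intermediate space is, respectively, $\mathbb R^n$ or the set of sequences in $l_\infty$ with at most $n$ non-zero terms.
- For $\alpha_n$, $S$ is as for $\beta_n$, with $R(x)=\sum x_k\varphi_k$ for a bounded family $\{\varphi_k\}$.
- For $\tau'_n$ and $\tau_n$, $S$ is a continuous mapping into some $\mathbf M_n(\Phi)$. For $\tau_n'$ the family is finite. For $\tau_n$ it is bounded and countable, with finitely many elements in each finite dimensional subspace.

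We write $\gamma_n$ for any of these widths. For compact $W$ we have, by [3, (7)–(8)] and the definitions,
$$\delta_{2n+1}\le a_n\le\beta_n\le\alpha_n,\qquad \tau_n\le\tau_n'. \tag{1}$$

Let $L_q=L_q(\mathbb T^d)$, with normalized measure, and $e_\xi(x):=e^{i(\xi,x)}$. Fix $\alpha\in\mathbb R^d$ with
$$0<r=\alpha_1=\dots=\alpha_{\nu+1}<\alpha_{\nu+2}\le\dots\le\alpha_d .$$
The Bernoulli kernel and the Sobolev classes are
$$F_\alpha:=\sum_{\xi\in(\mathbb Z\setminus\{0\})^d}(i\xi)^{-\alpha}e_\xi,\qquad W_p^\alpha:=\{F_\alpha*g:\|g\|_p\le1\}.$$
Up to constant factors, $W_p^\alpha$ is the unit ball in the Example of [3, Section 5].

The de la Vallée Poussin kernel $V_m$, $m\in\mathbb N^d$, has the Fourier coefficients
$$\hat V_m(\xi)=\prod_{t=1}^d\min\{1,(2-|\xi_t|/m_t)_+\}.$$
The dictionary $\mathbf V$ of [3] consists, up to normalization, of the functions
$$\varphi^k_s:=\frac{V_{2^{k+1}}(\cdot-sh^k)}{V_{2^{k+1}}(0)},\qquad h^k:=\frac\pi3\,2^{-k},\quad k,s\in\mathbb Z_+^d,\quad s_t<3\cdot2^{k_t+1}.$$
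Operations on vectors are coordinatewise. We also use the larger family with free nodes,
$$\mathbf V^*:=\{V_{2^k}(\cdot-y):k\in\mathbb Z^d_+,\ y\in\mathbb T^d\}.$$

Put $E(n):=(n/\log^\nu n)^{-r}$ for $n\ge2$. According to [3], for $1<p,q<\infty$ and sufficiently large $r$,
$$\gamma_n(W_p^\alpha,L_q)\asymp\sigma_n(W_p^\alpha,\mathbf V,L_q)\asymp E(n), \tag{2}$$
and a continuous algorithm in $\mathbf V$ attains this order. Thus $\mathbf V$ is optimal among continuous methods, and continuity costs nothing.

We show that the restriction $p>1$ cannot be removed, and find what replaces (2) at the endpoint. Assume that
$$1<q<\infty,\qquad r>\max\{1/2,\,1-1/q\}. \tag{3}$$
It is convenient to work with the closure of $W_1^\alpha$ in $L_q$. This is the compact set
$$W:=\{F_\alpha*\mu:\ \mu\text{ a real measure},\ \|\mu\|\le1\}.$$
All the results hold equally for $W_1^\alpha$.

Our main results are the two lower bounds contained in the following statements. Under (3),
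$$\sigma_n(W,\mathbf V,L_q)\asymp\sigma_n(W,\mathbf V^*,L_q)\asymp E(n)(\log n)^{\nu/2}, \tag{4}$$
and for **every** unconditional basis $\Phi$ of $L_q$,
$$\sigma_n(W,\Phi,L_q)\gg E(n)(\log n)^{\nu/2}. \tag{5}$$
The constant in (5) depends on $\Phi$ only through its unconditional constant, and wavelets attain the bound. By contrast, under (3) and for $\nu\ge1$,
$$\gamma_n(W,L_q)\asymp E(n)(\log n)^{1/2}. \tag{6}$$
So for $\nu\ge2$, both $\mathbf V$ and every unconditional basis miss the widths by at least the factor $(\log n)^{(\nu-1)/2}$.

Finally, let $\mathbf D$ be $\mathbf V$ together with the functions $F_\alpha(\cdot-y)$, $y\in2\pi\mathbb Q^d$. Under (3),
$$\sigma_n(W,\mathbf D,L_q)\ll E(n), \tag{7}$$
but for $\nu\ge1$ no continuous algorithm attains this rate. We do not treat $r\le1/2$, the cases $q=1,\infty$, or the classes with several bounded derivatives that are also considered in [3].

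Lower bounds for arbitrary orthonormal systems originate with Kashin [8] and Kashin and Temlyakov [9]. Temlyakov [17] proved that wavelet type systems are optimal among orthonormal bases for $W_p^\alpha$ in $L_2$, for $1<p<\infty$ and large $r$. For further results on wavelets see [6], [4]. Dahlke, Novak and Sickel [2] compared the best Riesz basis with manifold widths on isotropic Besov classes.

The entropy numbers of $W$ have the order in (6) when $\nu=d-1\ge1$. This is due to Kashin and Temlyakov [10] for $d=2$, and to Malykhin and Temlyakov [12] for $d\ge3$. The latter rely on the solution of the small ball problem by Bilyk, Neumayer and Ullrich [1], as does our lower bound in (6). The bounds (4) and (5) are independent of [1]. For $\nu\ge2$ they exceed the entropy order, so the usual comparison with entropy numbers cannot give them.

We obtain (4) and (5) from a random sum of translates of $F_\alpha$. For this random function, non-linear approximation in an unconditional basis is on average no better than linear approximation. The family $\mathbf V^*$ is redundant and the coefficients are unrestricted, so it requires test functions that annihilate any $n$ given kernels exactly.

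Section 2 contains general lemmas on $n$-term approximation and widths. Section 3 collects facts about the Sobolev classes. We prove (6) in Section 4, and (4), (5) and (7) in Section 5, which ends with an example.

The constants in $\ll$ and $\asymp$ may depend on $d$, $\alpha$, the integrability exponents and, where a basis is present, its unconditional constant. Test functions may be complex, and $\langle f,g\rangle:=\int f\bar g$. We put $\bar q:=\max\{q,2\}$ and $q':=q/(q-1)$.

## 2. n-TERM APPROXIMATION OF RANDOM ELEMENTS AND ODD SPHERES

The first lemma has a Gaussian precedent. Litvak and Tikhomirov [11], answering a question of Mallat and Zeitouni up to a constant, showed that the Karhunen–Loève basis is nearly optimal for non-linear approximation of a Gaussian vector.

**LEMMA 1.** *Let $\Phi=\{\phi_j\}$ be an unconditional basis of $L_q$, $1<q<\infty$. Let $h=\sum c_j\phi_j$ be a bounded random element of a finite dimensional subspace, and suppose that*
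$$(\mathbb E|c_j|^{\bar q})^{1/\bar q}\le B\,\mathbb E|c_j|\quad\text{for all }j.$$
*Then there is a non-random subspace $U$ with $\dim U\le4B^2n$ such that*
$$\big(\mathbb E\operatorname{dist}_{L_q}(h,U)^q\big)^{1/q}\ll B\,\mathbb E\,\sigma_n(h,\Phi,L_q).$$

*Proof.* By Khintchine's inequality,
$$\Big\|\sum x_j\phi_j\Big\|_q\asymp N(x):=\Big\|\Big(\sum x_j^2\phi_j^2\Big)^{1/2}\Big\|_q.$$
Assume that $\mathbb E\sigma_n(h,\Phi,L_q)<\sigma$. There are only countably many sets of $n$ indices, so we can choose such a set $\Lambda$ measurably in $h$ with
$$\mathbb E\,N(\{c_j1_{j\notin\Lambda}\})\ll\sigma .$$
Let $\Lambda^*:=\{j:\mathbb P(j\in\Lambda)>1/(4B^2)\}$. These probabilities sum to $n$ over all $j$, so $|\Lambda^*|\le4B^2n$.

Put $s_j:=\mathbb E|c_j|$. For $j\notin\Lambda^*$, the Cauchy–Schwarz inequality gives $\mathbb E(|c_j|1_{j\in\Lambda})\le s_j/2$. Hence, by Minkowski's inequality,
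$$\tfrac12N(\{s_j1_{j\notin\Lambda^*}\})\le N(\{\mathbb E(|c_j|1_{j\notin\Lambda})\})\le\mathbb E\,N(\{c_j1_{j\notin\Lambda}\})\ll\sigma.$$
At each point $x$, the triangle inequality for moments of order $\bar q/2$ gives
$$\Big(\mathbb E\Big(\sum_{j\notin\Lambda^*}c_j^2\phi_j(x)^2\Big)^{q/2}\Big)^{2/q}\le B^2\sum_{j\notin\Lambda^*}s_j^2\phi_j(x)^2.$$
Raising this to the power $q/2$ and integrating, we obtain
$$\Big(\mathbb E\Big\|\sum_{j\notin\Lambda^*}c_j\phi_j\Big\|_q^q\Big)^{1/q}\ll B\sigma.$$
Take $U:=\operatorname{span}\{\phi_j:j\in\Lambda^*\}$ and $\sigma:=2\mathbb E\sigma_n(h,\Phi,L_q)$. If this expectation is zero, then $h$ has at most $n$ non-zero coefficients almost surely, and the argument applies with $\sigma=0$. ∎

The next lemma is the usual Borsuk–Ulam bound. For $\delta_n$ it appears in this form in [16].

**LEMMA 2.** *Let $c:S^{2n+1}\to W\subset X$ be continuous and odd, with $\|c(u)\|\ge\rho$ for all $u$. Then $\gamma_n(W,X)\ge\rho$. Moreover, every continuous mapping $S:W\to\mathbf M_n(\Phi)$, with $\Phi$ countable, has error at least $\rho$.*

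*Proof.* On the compact set $c(S^{2n+1})$, each of these algorithms factors through a continuous mapping onto a compact metric space of covering dimension at most $n$. For countable unions of $n$-dimensional subspaces, this follows from the countable sum theorem [7]. Such a compact space embeds in $\mathbb R^{2n+1}$ [7]. By the Borsuk–Ulam theorem, the algorithm has the same output for $c(u)$ and $-c(u)$, for some $u$. One of the two errors is at least $\rho$. ∎

For a compact set $T$ in a finite dimensional Euclidean space $H$, let $w(T):=\mathbb E\max_{f\in T}(g,f)$, where $g$ is a standard Gaussian vector. We use two known results.

The first is due to Pajor and Tomczak-Jaegermann [13]. If $T$ is convex and symmetric, then for each $n$ there is a subspace $Z$ of codimension at most $n$ such that
$$\max_{f\in T\cap Z}\|f\|\le C_0\,w(T)/\sqrt n, \tag{8}$$
where $C_0$ is an absolute constant.

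The second is the pair of inequalities of Chevet and Gordon [5]. If $T$ lies in the ball of radius $\rho$ about the origin and $G:H\to\mathbb R^m$ is a standard Gaussian matrix, then
$$\mathbb E\max_{f\in T}|Gf|\le w(T)+\rho\sqrt m,\qquad \mathbb E\min_{|u|=1}\max_{f\in T}(Gf,u)\ge w(T)-\rho\sqrt m. \tag{9}$$

**LEMMA 3.** *Let $T$ be compact, convex, symmetric and contained in the ball of radius $\rho>0$. Let $T'\subset T$ be compact and non-empty. If $w(T')\le w(T)/4$ and $\rho\sqrt m\le w(T)/4$, then there is a continuous odd mapping $c:S^{m-1}\to T\setminus T'$.*

*Proof.* By (9), there is a matrix $G$ with
$$\min_{|u|=1}\max_{f\in T}(Gf,u)>b:=\max_{f\in T'}|Gf|.$$
The condition $(Gf,u)>b$ is open in $u$ and convex in $f$. A partition of unity therefore gives a continuous $c_0:S^{m-1}\to T$ with $(Gc_0(u),u)>b$. The odd mapping $c(u):=(c_0(u)-c_0(-u))/2$ satisfies the same inequality, so it avoids $T'$. ∎

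## 3. SOBOLEV CLASSES AND OTHER AUXILIARIES

For $k\in\mathbb Z_+^d$, let $|k|:=\sum k_t$ and
$$P_k:=\{\xi\in\mathbb Z^d:[2^{k_t-1}]\le|\xi_t|<2^{k_t},\ t=1,\dots,d\}.$$
Let $\Delta_k$ be the Fourier projection onto $P_k$, and let $\mathcal T(\Omega)$ denote the polynomials with spectrum in $\Omega$. For $2\le p<\infty$, the Littlewood–Paley theorem and the Nikol'skii inequality (see [4]) give
$$\|\Delta_kf\|_p\ll\|f\|_p\ll\Big(\sum_{k'}\|\Delta_{k'}f\|_p^2\Big)^{1/2},\qquad \|\Delta_kf\|_p\le2^{|k|(1/2-1/p)}\|\Delta_kf\|_2. \tag{10}$$

Put
$$\ell(k):=\tfrac12\big(|k|+(\alpha,k)/r\big),\qquad z(k):=\ell(k)-|k|\ge0,\qquad \Gamma_l:=\sum_{\ell(k)\le l}\Delta_k.$$
Then $(\alpha,k)=r\ell(k)+rz(k)$. The function $\ell$ does not change when $\alpha$ is multiplied by a positive number. Summing first over $k_1,\dots,k_{\nu+1}$, we get, for each fixed $c>0$,
$$\sum_{s-1<\ell(k)\le s}2^{-cz(k)}\ll s^\nu,\qquad s\ge1. \tag{11}$$
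Consequently,
$$\sum_{\ell(k)\le l}2^{|k|}\ll2^ll^\nu,\qquad \|(\Gamma_s-\Gamma_{s-1})F_\alpha\|_2^2\ll2^{-(2r-1)s}s^\nu. \tag{12}$$

The lower bounds are reduced to $d=\nu+1$ as follows. Let $\chi:=\prod_{t>\nu+1}\cos x_t$. The mapping $f\mapsto f\chi$ sends the class $W$ in $\nu+1$ variables into the class $W$ in $d$ variables, and multiplies $L_q$-norms by a constant. It has the bounded left inverse
$$\Pi g:=2^{d-\nu-1}\int g\chi\,dx_{\nu+2}\cdots dx_d. \tag{13}$$
The operator $\Pi$ maps each element of $\mathbf V^*$ to a multiple of an element of the corresponding family in $\nu+1$ variables.

Let $d=\nu+1$. Take independent uniformly distributed points $y_i\in\mathbb T^d$ and independent random signs $\varepsilon_i$. Define a measure $\mu_L$ of norm at most one by
$$\int g\,d\mu_L:=2^{-L}\sum_{i=1}^{2^L}\varepsilon_ig(y_i).$$
The expectation $\mathbb E\,\hat\mu_L(\xi)\overline{\hat\mu_L(\eta)}$ equals $2^{-L}$ if $\xi=\eta$, and zero otherwise. Put
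$$f_L:=F_\alpha*\mu_L\in W,\qquad f_L':=\sum_{|k|<L}\Delta_kf_L,\qquad f_L'':=f_L-f_L'.$$

**LEMMA 4.** *Let $d=\nu+1$. If $g$ has spectrum in $\bigcup_{|k|\le L}P_k$ and $1\le p<\infty$, then*
$$\Big(\mathbb E\Big|\int g\,d\mu_L\Big|^p\Big)^{1/p}\asymp2^{-L/2}\|g\|_2. \tag{14}$$
*Under (3), we also have*
$$\mathbb E\|f_L''\|_{\bar q}\ll2^{-rL}L^{\nu/2}. \tag{15}$$

*Proof.* For $p\ge2$ and any polynomial $g$, Rosenthal's inequality [15] gives
$$\Big(\mathbb E\Big|\int g\,d\mu_L\Big|^p\Big)^{1/p}\ll2^{-L/2}\|g\|_2+2^{-L(1-1/p)}\|g\|_p. \tag{16}$$
For $g$ as in the lemma, (10) gives $\|g\|_p\ll2^{L(1/2-1/p)}\|g\|_2$, with no logarithmic factor. Since (14) is an equality for $p=2$, it follows for $p\ge2$. For $p<2$ it follows from the cases $p=2,4$ by Hölder's inequality.

Now let $|k|=L+s$, $s\ge0$. Apply (16) to $g=(\Delta_kF_\alpha)(x-\cdot)$ and integrate in $x$. As $\|\Delta_kF_\alpha\|_p\ll2^{-|k|(r-1+1/p)}$ for $p\ge2$, we find
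$$(\mathbb E\|\Delta_kf_L\|_{\bar q}^{\bar q})^{1/\bar q}\ll2^{-rL}2^{-(r-1+1/\bar q)s}.$$
There are $\ll(L+s)^\nu$ such $k$, and $r>1-1/\bar q$. Thus (10) gives (15). ∎

**LEMMA 5.** *If $r>1/2$ and $1\le l<N$, then, with respect to the $L_2$-norm,*
$$w((\Gamma_N-\Gamma_l)W)\ll2^{-(r-1/2)l}\,l^{(\nu+1)/2}.$$

*Proof.* We have $w((\Gamma_s-\Gamma_{s-1})W)=\mathbb E\|X_s\|_\infty$, where
$$X_s(y):=\langle g,(\Gamma_s-\Gamma_{s-1})F_\alpha(\cdot-y)\rangle.$$
This is a Gaussian polynomial of degree less than $2^s$ in each variable, and its variance is bounded in (12). Its uniform norm is comparable with its maximum modulus on a grid of $\ll2^{ds}$ points. Hence $\mathbb E\|X_s\|_\infty\ll s^{1/2}2^{-(r-1/2)s}s^{\nu/2}$. Sum over $s>l$. ∎

The next lemma uses continuous thresholding, as in [3]. We insert a difference operator to make the errors on different scales almost orthogonal.

**LEMMA 6.** *Let $2\le q<\infty$, $p\in\{1,2\}$ and $r>\epsilon:=1/p-1/q$. For each $l\ge1$ there is an algorithm $S_l$ that uses $\ll2^ll^\nu$ terms from a fixed finite part of $\mathbf V$, with coefficients depending continuously on finitely many Fourier coefficients of the input. For $f=F_\alpha*\mu$, it satisfies*
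$$\|f-S_l(f)\|_q\ll\begin{cases}2^{-rl}l^{\nu/2}\|\mu\|,&p=1,\\ 2^{-rl}\|\mu\|_2,&p=2.\end{cases}$$

*Proof.* Let $v_k$ be convolution with $\prod_t(V_{2^{k_t}}-V_{2^{k_t-1}})(x_t)$, where $V_{1/2}:=0$. Then $f=\sum v_kf$, and the frequencies of $v_kf$ satisfy $1/2<2^{-k_t}|\xi_t|<2$.

Let $\nabla_k$ be the first mixed difference with step $h^k$. Choose $m_t\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $(ix)^{-\alpha_t}(e^{i\pi x/3}-1)^{-1}$ for $1/2\le|x|\le2$. Let $u_k$ be the result of applying the multiplier $2^{-(\alpha,k)}\prod_tm_t(2^{-k_t}\xi_t)$ to $v_k\mu$. It depends linearly on $v_kf$, and
$$v_kf=\nabla_ku_k,\qquad \|u_k\|_p\ll2^{-(\alpha,k)}\|v_k\mu\|_p.$$
The inequality follows from the Poisson summation formula.

We use the standard relations (see [4])
$$u=\sum_su(sh^k)\varphi_s^k,\qquad \|\{u(sh^k)\}\|_{l_p}\ll2^{|k|/p}\|u\|_p,\qquad \Big\|\sum_sc_s\varphi_s^k\Big\|_q\ll2^{-|k|/q}\|c\|_{l_q}. \tag{17}$$
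Here $u$ is any polynomial of degree at most $2^{k_t+1}$ in $x_t$, and $c$ is arbitrary.

Fix $b>1$ with $b\epsilon<r$. If $\ell(k)\le l$, put $\tilde u_k:=u_k$. Otherwise put $n_k:=[2^{|k|-b(\ell(k)-l)}]$. Let $\lambda$ be the $(n_k+1)$-th largest modulus of the numbers $c_s=u_k(sh^k)$, and set
$$\tilde u_k:=\sum_s\operatorname{sign}(c_s)(|c_s|-\lambda)_+\varphi_s^k.$$
This sum has at most $n_k$ terms, and its coefficients are continuous in $c$. Define $S_l(f):=\sum_k\nabla_k\tilde u_k$. Each $\nabla_k\varphi_s^k$ is a combination of $2^d$ elements of $\mathbf V$. By (11)–(12), $S_l$ uses $\ll2^ll^\nu$ terms, from a fixed finite set of scales.

Let $w_k:=u_k-\tilde u_k$ for $\ell(k)>l$. Its coefficients have $l_q$-norm at most $(n_k+1)^{-\epsilon}\|c\|_{l_p}$. By (17),
$$\|w_k\|_q\ll2^{-rl}\,2^{-(r-b\epsilon)(\ell(k)-l)}\,2^{-rz(k)}\|v_k\mu\|_p. \tag{18}$$
The block $\Delta_{k'}\nabla_kw_k$ vanishes unless $k'\le k+2$. In that case, Bernstein's inequality bounds its $L_q$-norm by $C2^{|k'|-|k|}\|w_k\|_q$. Therefore (10) and Young's inequality on $\mathbb Z^d$ give
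$$\|f-S_l(f)\|_q\ll\Big(\sum_{\ell(k)>l}\|w_k\|_q^2\Big)^{1/2}.$$
For $p=1$, apply (18), (11) and $\|v_k\mu\|_1\ll\|\mu\|$. For $p=2$, apply (18) and $\sum\|v_k\mu\|_2^2\ll\|\mu\|_2^2$. ∎

## 4. NON-LINEAR WIDTHS OF THE CLASS W

**THEOREM 1.** *Let (3) hold and $\nu\ge1$. Then*
$$\gamma_n(W,L_q)\asymp E(n)(\log n)^{1/2}.$$
*The lower bound also holds for every continuous algorithm of $n$-term approximation from any countable family.*

*Proof.* We begin with the upper bound. Its first step is dual to Belinsky's estimate of Kolmogorov widths in the uniform norm [18, Chapter 11].

We may assume that $q\ge2$. Write
$$r=r_1+r_2,\qquad r_1>1/2,\qquad r_2>1/2-1/q,\qquad F^{(i)}:=F_{(r_i/r)\alpha}. \tag{19}$$
Then $F_\alpha=F^{(2)}*F^{(1)}$. The set $K:=\{F^{(1)}*\mu:\|\mu\|\le1\}$ is compact in $L_2$. By (10), convolution with $F^{(2)}$ is bounded from $L_2$ to $L_q$. It is injective on $K$, and so is a homeomorphism of $K$ onto $W$.

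Let $n\asymp2^ll^\nu$, and take $N>l$ with $\|F^{(1)}-\Gamma_NF^{(1)}\|_2\le2^{-r_1l}$. Apply (8) and Lemma 5 to $(\Gamma_N-\Gamma_l)K$. To the resulting $n$ functionals, add the Fourier coefficients of $\Gamma_lg$. This gives a continuous linear mapping $G:L_2\to\mathbb R^m$, $m\ll n$, such that
$$\|g\|_2<\rho:=C2^{-r_1l}l^{1/2},\qquad g\in K\cap\ker G.$$
By convexity, symmetry and compactness of $K$, there is $\eta>0$ such that $\|g-g'\|_2<2\rho$ whenever $g,g'\in K$ and $|Gg-Gg'|<\eta$.

Take a locally finite triangulation of $\mathbb R^m$ with simplices of diameter less than $\eta/2$. For each vertex $v$ of a simplex meeting $G(K)$, choose $g_v\in K$ with $|Gg_v-v|<\eta/2$. With barycentric coordinates $\lambda_v$, put
$$A(g):=\sum_v\lambda_v(Gg)g_v.$$
This sum has at most $m+1$ terms, and $\|g-A(g)\|_2\le2\rho$. For $f=F^{(2)}*g$, $g\in K$, define
$$S(f):=F^{(2)}*A(g)+S_l\big(F^{(2)}*(g-A(g))\big),$$
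where $S_l$ comes from Lemma 6 for $F^{(2)}$ and $p=2$. The algorithm $S$ uses $\ll n$ terms of a finite family, with continuous coefficients. Its error is $\ll2^{-r_2l}\rho\ll2^{-rl}l^{1/2}$. Together with (1), this proves the upper bound for all six widths.

For the lower bound, we construct an odd sphere and apply Lemma 2. In view of the embedding $f\mapsto f\chi$, we may take $d=\nu+1\ge2$. By [1, Theorem 1.3(i)], for $d\ge2$ and $r>1/2$ the Kolmogorov widths satisfy
$$d_n(W_2^\alpha,L_\infty)\asymp n^{-r}(\log n)^{r(d-1)+1/2}. \tag{20}$$
In [1] the functions need not have zero mean in each variable. This only adds components in fewer variables. Their widths are of smaller order, by the same theorem and the classical univariate bound $O(n^{-r})$.

Now let $\rho:=d_n(W_2^\alpha,L_\infty)/3$. Choose a Fejér mean $F^0$ of $F_\alpha$ with $\|F_\alpha-F^0\|_2\le\rho$, and put
$$T:=\{f=F^0*\mu:\ \|\mu\|\le1,\ \|f\|_2\le\rho\}\subset W_1^\alpha.$$
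This set is finite dimensional, compact, convex and symmetric.

Let $(Jg)(y):=\langle F^0(\cdot-y),g\rangle$. With $F_\alpha$ in place of $F^0$, this operator would map the unit ball of $L_2$ onto $W_2^\alpha$. Hence, for any $g_1,\dots,g_n\in L_2$, there is $g$ in the unit ball such that $Jg$ is at uniform distance at least $\rho$ from the span of the $Jg_i$. By the Hahn–Banach theorem, there is a measure $\mu$ with
$$\|\mu\|\le1,\qquad \langle F^0*\mu,g_i\rangle=0\quad(1\le i\le n),\qquad \langle F^0*\mu,g\rangle\ge\rho.$$
Thus every subspace of codimension at most $n$ contains an element of $T$ of norm $\rho$. With $n\asymp2^ll^\nu$, (8) and (20) give
$$w(T)\ge\rho\sqrt n/C_0,\qquad \rho\sqrt n\asymp2^{-(r-1/2)l}l^{(\nu+1)/2}.$$

Let $T':=\{f\in T:\|f\|_q\le\kappa\rho\}$. For a standard Gaussian polynomial $g$ in the range of $\Gamma_{l+s}$, we have $\mathbb E\|g\|_{q'}\ll(2^{l+s}(l+s)^\nu)^{1/2}$. Split each $f\in T'$ into $\Gamma_{l+s}f$ and the remainder. Hölder's inequality and Lemma 5 give
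$$w(T')\ll\rho\sqrt n\,\Big(\kappa\,2^{s/2}(1+s)^{\nu/2}+2^{-(r-1/2)s}(1+s)^{(\nu+1)/2}\Big).$$
Choose $s$ large and then $\kappa$ small, independently of $n$, so that $w(T')\le w(T)/4$. Lemma 3, with $m=[n/(16C_0^2)]$, gives a continuous odd mapping $c:S^{m-1}\to W_1^\alpha$ with $\|c(u)\|_q>\kappa\rho$. Since $m\asymp n$, Lemma 2 completes the proof. ∎

## 5. BEST n-TERM APPROXIMATION OF THE CLASS W

**THEOREM 2.** *Under (3),*
$$\sigma_n(W,\mathbf V,L_q)\asymp\sigma_n(W,\mathbf V^*,L_q)\asymp E(n)(\log n)^{\nu/2}.$$
*A continuous algorithm in $\mathbf V$ attains this order.*

**THEOREM 3.** *Under (3), every unconditional basis $\Phi$ of $L_q$ satisfies*
$$\sigma_n(W,\Phi,L_q)\ge c\,E(n)(\log n)^{\nu/2},$$
*where $c>0$ depends only on $\alpha$, $q$ and the unconditional constant of $\Phi$. The tensor product periodic Meyer basis attains this order. In particular, for $r>1/2$ it is the order of the infimum of $\sigma_n(W,\Phi,L_2)$ over all orthonormal bases.*

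**THEOREM 4.** *Under (3), $\sigma_n(W,\mathbf D,L_q)\ll E(n)$. If $\nu\ge1$, every continuous algorithm $W\to\mathbf M_n(\mathbf D)$ has error $\gg E(n)(\log n)^{1/2}$.*

Theorem 2 rests on two lemmas. The first uses the diagonal of a reproducing kernel as a cut-off function. It needs no separation of the points.

**LEMMA 7.** *Let $\Omega\subset\mathbb Z^d$ be finite and non-empty, and let $Y\subset\mathbb T^d$ be finite. There is $H\in\mathcal T(\Omega-\Omega)$ such that*
$$0\le H\le1,\qquad \int(1-H)\le\frac{2^d|Y|}{|\Omega|},\qquad \partial^aH(y)=0\quad(y\in Y,\ a\in\{0,1\}^d).$$

*Proof.* The conditions $\partial^au(y)=0$ for $y\in Y$ and $a\in\{0,1\}^d$ define a subspace of $\mathcal T(\Omega)$ of codimension at most $2^d|Y|$. Take an orthonormal basis $\{u_i\}$ of this subspace, and put $H:=|\Omega|^{-1}\sum|u_i|^2$.

The same expression for an orthonormal basis of all of $\mathcal T(\Omega)$ is identically one. This gives the first two properties. The third follows from the Leibniz rule. ∎

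**LEMMA 8.** *Let $\mathcal J$ be a set of $M$ indices $j\in\mathbb Z_+^d$ with $|j|=l$. Let $\psi=\sum_{j\in\mathcal J}\psi_j$, where $\|\psi_j\|_\infty\le1$ and the frequencies of $\psi_j$ satisfy*
$$|2^{-j_t}\xi_t-3|\le1/4,\qquad t=1,\dots,d.$$
*For any $n$ elements of $\mathbf V^*$, there is a polynomial $\tilde\psi$ orthogonal to all of them, with spectrum in $\bigcup_{|k|\ge l+2d}P_k$, such that*
$$\|\tilde\psi-\psi\|_p\le C(d,p)\,M^{1/2}\Big(\frac n{M2^l}\Big)^{1/p},\qquad 2\le p<\infty. \tag{21}$$

*Proof.* We multiply $\psi_j$ by cut-offs that vanish at the nodes of the kernels. Their frequencies are placed near multiples of 3, after scaling. This keeps the product away from the powers of 2 at which $\hat V_{2^k}$ fails to be affine.

*Construction.* For $s\ge0$, put
$$T_s:=2^{(d+1)s},\qquad b_0:=1,\qquad b_{s+1}:=b_s+(d+1)s+3.$$
Then $b_s\ll(s+1)^2$. Since $2^{b_{s+1}}=8T_s2^{b_s}$, induction gives
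$$4+3\sum_{s'\le s}(T_{s'}-1)2^{b_{s'}}\le2^{b_{s+1}}. \tag{22}$$
Let $e^t$ be the $t$-th coordinate vector. For $j\in\mathcal J$, $s\ge0$ and $1\le t\le d$, let $\Omega_{j,s,t}$ consist of the vectors
$$\zeta+3m2^{j_t+b_s}e^t,\qquad \zeta\in\mathbb Z^d,\quad 0\le\zeta_u\le\frac{2^{j_u-s}}{4d}\ \ (1\le u\le d),\quad m=0,\dots,T_s-1.$$
Then $|\Omega_{j,s,t}|\ge(4d)^{-d}2^{l+s}$.

Fix $j$. For each given kernel $V_{2^k}(\cdot-y)$ with $k\ge j$, choose $t$ maximizing $k_t-j_t$. Let $s\ge0$ be the least integer with $k_t-j_t<b_{s+2}$, and place $y$ in a set $Y_{j,s,t}$. A fixed kernel receives a given value of $s$ for at most $b_{s+2}^d$ indices $j$. Hence
$$\sum_{j,t}|Y_{j,s,t}|\le n\,b_{s+2}^d. \tag{23}$$
Let $H_{j,s,t}$ be given by Lemma 7 for $\Omega_{j,s,t}$ and $Y_{j,s,t}$. It equals one when $Y_{j,s,t}$ is empty, so the products below are finite. Define
$$\tilde\psi_j:=\psi_j\prod_{s,t}H_{j,s,t},\qquad \tilde\psi:=\sum_j\tilde\psi_j.$$

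*Spectrum.* Let $\xi$ be the sum of a frequency of $\psi_j$ and one vector from each set $\Omega_{j,s,t}-\Omega_{j,s,t}$, all but finitely many of them zero. Then
$$2^{-j_u}\xi_u=3+3\sum_sm_{s,u}2^{b_s}+\theta_u,\qquad |m_{s,u}|<T_s,\qquad |\theta_u|\le\frac14+d\sum_{s\ge0}\frac{2^{-s}}{4d}=\frac34. \tag{24}$$
The integer $m_{s,u}$ comes from the vector in $\Omega_{j,s,u}-\Omega_{j,s,u}$.

Thus $2^{-j_u}\xi_u$ is within $3/4$ of an odd multiple of 3, and $|\xi_u|>2^{j_u+1}$. This proves the assertion about the spectrum. It also shows that $\tilde\psi_j$ is orthogonal to $V_{2^k}(\cdot-y)$ whenever $k_u<j_u$ for some $u$.

*Orthogonality.* Consider a given kernel with $k\ge j$, and let $(s,t)$ be its assigned pair. Write $H=H_{j,s,t}$. Let $\eta$ be a frequency of the product of all the other factors of $\tilde\psi_j$. It suffices to show that
$$\langle He_\eta,V_{2^k}(\cdot-y)\rangle=\sum_\zeta\hat H(\zeta)\,\hat V_{2^k}(\eta+\zeta)\,e^{i(\eta+\zeta,y)} \tag{25}$$
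vanishes.

As a function of $2^{-j_u}\xi_u$, the $u$-th factor of $\hat V_{2^k}(\xi)$ is affine on every interval that avoids the break points $\pm2^{k_u-j_u}$ and $\pm2^{k_u-j_u+1}$. These are integers not divisible by 3. When $\zeta$ runs through $\Omega_{j,s,t}-\Omega_{j,s,t}$, only $m_{s,t}$ and the $\theta_u$ vary in the representation (24) of $\xi=\eta+\zeta$. There are two cases.

- Suppose that $u\ne t$, or that $s=0$ (so that $m_{s,t}=0$). Then $2^{-j_u}\xi_u$ stays within $3/4$ of a fixed multiple of 3. This interval contains no break point.
- Suppose that $u=t$ and $s\ge1$. By (22), $2^{-j_t}\xi_t$ stays at distance less than $2^{b_{s+1}}$ from the fixed number $3\sum_{s'>s}m_{s',t}2^{b_{s'}}$, which is a multiple of $3\cdot2^{b_{s+1}}$. By minimality of $s$, we have $k_t-j_t\ge b_{s+1}$. So the break points are multiples of $2^{b_{s+1}}$ not divisible by 3, and again none lies in the interval.

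Hence, in (25), $\hat V_{2^k}(\eta+\zeta)$ agrees with a polynomial of degree at most one in each $\zeta_u$. The sum is therefore a linear combination of the numbers $\partial^aH(y)$, $a\in\{0,1\}^d$, and so is zero.

*Norm estimate.* Put $H_{j,s}:=\prod_tH_{j,s,t}$ and
$$g_{j,s}:=\psi_j(H_{j,s}-1)\prod_{s'<s}H_{j,s'}.$$
Then $\tilde\psi-\psi=\sum_s\sum_jg_{j,s}$, and $|g_{j,s}|^p\le1-H_{j,s}\le\sum_t(1-H_{j,s,t})$. Lemma 7 and (23) give
$$\sum_j\|g_{j,s}\|_p^p\ll n\,b_{s+2}^d\,2^{-l-s}.$$
By (22) and (24), the spectrum of $g_{j,s}$ lies in the blocks $P_{j+h}$ with $h\in\{2,\dots,b_{s+1}\}^d$. For fixed $h$, different $j$ give different blocks. Applying (10) for each $h$, and then Hölder's inequality in $j$, we obtain
$$\Big\|\sum_jg_{j,s}\Big\|_p\ll b_{s+1}^d\Big(\sum_j\|g_{j,s}\|_p^2\Big)^{1/2}\ll b_{s+2}^{2d}\,2^{-s/p}\,M^{1/2}\Big(\frac n{M2^l}\Big)^{1/p}.$$
The sum over $s$ converges, and (21) follows. ∎

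*Proof of Theorem 2.* The upper bound is Lemma 6 with $p=1$ and with $\bar q$ in place of $q$. It remains to prove the lower bound for $\mathbf V^*$. By (13), we may assume that $d=\nu+1$.

For large $l$, let $\mathcal J:=\{j:|j|=l,\ j_t\ge2\text{ for all }t\}$, so that $M\asymp l^\nu$. Put $L:=l+2d$. Let $K_j$ be the modulated Fejér kernel with
$$\hat K_j(\xi):=\prod_t\big(1-4|2^{-j_t}\xi_t-3|\big)_+.$$
It has $\|K_j\|_1=1$ and spectrum in $P_{j+2}$, and $\|K_j*F_\alpha\|_2\gg2^{-rl+l/2}$. Applying (14) at each point gives
$$\mathbb E\|K_j*f_L\|_1\gg2^{-rl}. \tag{26}$$

Put $\psi_j:=K_j*\operatorname{sign}(K_j*f_L)$, with the complex sign. These functions satisfy the assumptions of Lemma 8, and $\langle f_L,\psi_j\rangle=\|K_j*f_L\|_1$.

Suppose that $n\le\kappa M2^l$, where $0<\kappa\le1$. Given $\varphi\in\mathbf M_n(\mathbf V^*)$, let $\tilde\psi$ be the polynomial of Lemma 8 for the kernels occurring in $\varphi$. By (10) and (21), $\|\tilde\psi\|_{q'}\ll M^{1/2}$. Both $\psi$ and $\tilde\psi$ are orthogonal to $f_L'$. Hence (21) with $p=2$ gives
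$$|\langle f_L-\varphi,\tilde\psi\rangle|=|\langle f_L,\tilde\psi\rangle|\ge\sum_j\|K_j*f_L\|_1-C(\kappa M)^{1/2}\|f_L''\|_2.$$
The right-hand side does not depend on $\varphi$. By (26) and (15), its expectation is $\gg2^{-rl}M$ if the constant $\kappa$ is small enough. Some realization therefore satisfies
$$\sigma_n(f_L,\mathbf V^*,L_q)\gg2^{-rl}M^{1/2}.$$
Take the least admissible $l$ with $n\le\kappa M2^l$. Then $2^{-rl}M^{1/2}\asymp E(n)(\log n)^{\nu/2}$. ∎

*Proof of Theorem 3.* Construct $f_L$ in $\nu+1$ variables, and write $F$ for the Bernoulli kernel in these variables. Apply Lemma 1 to $h=f_L'\chi$. Every continuous linear functional of $h$ has the form $\int g\,d\mu_L$ with $g$ as in (14). So the hypothesis holds with a constant $B$ independent of $\Phi$ and $L$. After applying $\Pi$, we obtain a subspace $U\subset L_q(\mathbb T^{\nu+1})$ with $\dim U\le4B^2n$ and
$$\big(\mathbb E\operatorname{dist}_{L_q}(f_L',U)^q\big)^{1/q}\ll\mathbb E\,\sigma_n(f_L'\chi,\Phi,L_q). \tag{27}$$

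Let $\Omega$ be the union of the blocks $P_k$ with $k\in\mathbb N^{\nu+1}$ and $|k|=l$. Choose the least $l$ with $|\Omega|\ge8B^2n$, so that $n\asymp|\Omega|\asymp2^ll^\nu$. We take $L=l+s$, with $s\ge1$ to be fixed below.

Let $R$ be the orthogonal projection of $\mathcal T(\Omega)$ onto the subspace of polynomials orthogonal to $U$. Its rank is at least $|\Omega|/2$. The random polynomial
$$\psi:=\sum_{\xi\in\Omega}\frac{\hat\mu_L(\xi)}{\overline{\hat F(\xi)}}\,Re_\xi$$
is orthogonal to $U$, and
$$\mathbb E\langle f_L',\psi\rangle=2^{-L}\sum_{\xi\in\Omega}\langle e_\xi,Re_\xi\rangle\ge2^{-L-1}|\Omega|.$$

For each $x$, the sum $\sum_\xi|(Re_\xi)(x)|^2$ is the squared norm of the functional $v\mapsto(Rv)(x)$ on $\mathcal T(\Omega)$. It is therefore at most $|\Omega|$. Also, $|\hat F|\ge2^{-rl}$ on $\Omega$. Applying (14) to $\psi(x)$ and integrating, we get
$$(\mathbb E\|\psi\|_{q'}^{q'})^{1/q'}\ll2^{rl-L/2}|\Omega|^{1/2}.$$
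By Hölder's inequality, the left-hand side of (27) is
$$\gg2^{-rl-L/2}|\Omega|^{1/2}\asymp2^{-s/2}\,2^{-rl}l^{\nu/2}.$$
Together with (15), this gives
$$\begin{aligned}\sigma_n(W,\Phi,L_q)&\ge\mathbb E\,\sigma_n(f_L'\chi,\Phi,L_q)-\mathbb E\|f_L''\chi\|_q\\&\ge2^{-rl}l^{\nu/2}\big(c\,2^{-s/2}-C\,2^{-rs}(1+s)^{\nu/2}\big).\end{aligned}$$
The constants do not depend on $s$. Since $r>1/2$, the bracket is positive for a sufficiently large fixed $s$. This proves the lower bound.

For the upper bound we may assume that $q\ge2$. The tensor product periodic Meyer system is an orthogonal and unconditional basis. Normalize it in $L_\infty$. On scale $k$ it has $\asymp2^{|k|}$ elements, whose moduli have uniformly bounded sum. Their spectra lie in boundedly many blocks near $P_k$, and they satisfy the last inequality in (17).

For $f\in W$ we have $\|v_kf\|_1\ll2^{-(\alpha,k)}$. So the wavelet coefficients of $f$ on scale $k$ have $l_1$-norm $\ll2^{|k|-(\alpha,k)}$. Keep all of them if $\ell(k)\le l$, and otherwise keep the $n_k$ largest, with $n_k$ as in Lemma 6 for $p=1$. The error on scale $k$ satisfies (18) with $\|v_k\mu\|_p$ replaced by 1. By (10)–(12), we use $\ll2^ll^\nu$ terms and the total error is $\ll2^{-rl}l^{\nu/2}$. ∎

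*Proof of Theorem 4.* The second assertion is contained in Theorem 1. For the first, we use Maurey's sampling argument [14]. Assume that $q\ge2$, use the splitting (19), and let $n\asymp2^ll^\nu$.

Let $f=F_\alpha*\mu$ with $0<\|\mu\|\le1$. Sample $n$ independent points from $|\mu|/\|\mu\|$. Give each the mass $\pm\|\mu\|/n$, according to the sign of $\mu$ at that point. The resulting measure $\tilde\mu$ satisfies $\mathbb E|\hat\mu(\xi)-\hat{\tilde\mu}(\xi)|^2\le1/n$ for every $\xi$.

Put $g:=F^{(1)}*(\mu-\tilde\mu)$. By (12), some realization has
$$\|g-\Gamma_lg\|_2^2\ll n^{-1}2^{-(2r_1-1)l}l^\nu\asymp2^{-2r_1l}.$$
Now
$$f=F_\alpha*\tilde\mu+F^{(2)}*\Gamma_lg+F^{(2)}*(g-\Gamma_lg).$$
The first term lies in the closure of $\mathbf M_n(\mathbf D)$. By (17) and (12), the second is a combination of $\ll n$ elements of $\mathbf V$. Lemma 6 with $p=2$ approximates the third by $\ll n$ elements of $\mathbf V$, with error $\ll2^{-r_2l}2^{-r_1l}\asymp E(n)$. ∎

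**Example.** Let $d\ge2$, $\alpha=(1,\dots,1)$ and $1<q<\infty$. Up to constant factors, $W$ is the class of periodic functions with Vitali variation at most one and zero mean in each variable. For this class,
$$\sigma_n(W,\mathbf V,L_q)\asymp\frac{(\log n)^{3(d-1)/2}}n,\qquad \gamma_n(W,L_q)\asymp\frac{(\log n)^{d-1/2}}n,\qquad \sigma_n(W,\mathbf D,L_q)\ll\frac{(\log n)^{d-1}}n.$$
No unconditional basis improves the first order. For $d=3$, the three powers of the logarithm are $3$, $5/2$ and $2$.

## REFERENCES

1. D. Bilyk, S. Neumayer, and T. Ullrich, The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$, arXiv:2611.09495 (2026).
2. S. Dahlke, E. Novak, and W. Sickel, Optimal approximation of elliptic problems by linear and nonlinear mappings II, *J. Complexity* **22** (2006), 549–603.
3. Dinh Dung, Continuous algorithms in $n$-term approximation and non-linear widths, *J. Approx. Theory* **102** (2000), 217–242.
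4. Dinh Dung, V. Temlyakov, and T. Ullrich, "Hyperbolic Cross Approximation," Birkhäuser, 2018.
5. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* **50** (1985), 265–289.
6. M. Hansen and W. Sickel, Best $m$-term approximation and Sobolev–Besov spaces of dominating mixed smoothness: the case of compact embeddings, *Constr. Approx.* **36** (2012), 1–51.
7. W. Hurewicz and H. Wallman, "Dimension Theory," Princeton Univ. Press, 1941.
8. B. Kashin, Approximation properties of complete orthonormal systems, *Trudy Mat. Inst. Steklov* **172** (1985), 187–191.
9. B. Kashin and V. Temlyakov, On best $m$-term approximations and the entropy of sets in the space $L^1$, *Math. Notes* **56** (1994), 1137–1157.
10. B. Kashin and V. Temlyakov, The volume estimates and their applications, *East J. Approx.* **9** (2003), 469–485.
11. A. Litvak and K. Tikhomirov, Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis, *Ann. Appl. Probab.* **28** (2018), 2083–2104.
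12. Yu. Malykhin and V. Temlyakov, A remark on the entropy numbers of mixed smoothness classes, arXiv:2611.19907 (2026).
13. A. Pajor and N. Tomczak-Jaegermann, Subspaces of small codimension of finite-dimensional Banach spaces, *Proc. Amer. Math. Soc.* **97** (1986), 637–642.
14. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *in* "Séminaire d'Analyse Fonctionnelle 1980–1981," Exp. 5, École Polytechnique, 1981.
15. H. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* **8** (1970), 273–303.
16. J. Siegel, Sharp lower bounds on the manifold widths of Sobolev and Besov spaces, arXiv:2402.04407 (2024).
17. V. Temlyakov, Greedy algorithms with regard to multivariate systems with special structure, *Constr. Approx.* **16** (2000), 399–425.
18. R. Trigub and E. Belinsky, "Fourier Analysis and Approximation of Functions," Kluwer, 2004.
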